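\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtcolorbox{result}{colback=gray!8,colframe=gray!35,boxrule=0.2pt,arc=2pt,left=2pt,right=2pt,top=2pt,bottom=2pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\capa}{\operatorname{cap}}

\title{The Sharp Mixing Rate of Gaussian Mixture Optimal Transport via Holonomy and Koopman Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

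\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine whether, and how fast, the optimal transport coupling between two Gaussian mixtures mixes. The coupling is carried by finitely many affine Monge maps, so its random walk can reach only countably many points, and it was recently set aside as a basis for spectral domain adaptation for this reason. We prove that, with an entropic plan between the components, the walk nevertheless has a spectral gap for almost every choice of means and covariances. This holds in every dimension $d\ge2$, as soon as one mixture has at least two components and the other at least three. We also find the exact asymptotics of the gap when the covariances are scaled by $\sigma^2\to0$. It is an explicit constant times $e^{-\Delta^2/2\sigma^2}$, where $\Delta$ is the smallest Mahalanobis distance from the mean of one component to another component. The mixing is produced by the rotations that Monge maps accumulate around loops, together with the overlap of the components. The gap is zero for all diagonal covariances and, without entropic regularization, on an open set of covariances.
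\end{abstract}

\section{Introduction}
Domain adaptation seeks features whose meaning survives a change of distribution. Optimal transport (OT) supplies correspondences between a source and a target domain \cite{courty}, and Gaussian mixtures make these correspondences cheap to compute and defined at every point \cite{chen,delon,montesuma}. One solves a small transport problem between the components, then moves each source component onto its partners by affine Monge maps. We call the result the \emph{GMMOT coupling}.

Sad Saoud, Ngol\`e Mboula and Gouy-Pailler \cite{dodyn} turn a coupling into a reversible random walk and use the slow modes of its Koopman operator as features. For this the walk must mix within each class. They observe that the GMMOT walk has a countable reachable set \cite[Section 4.1 and Appendix A.4]{dodyn}, and they replace the Monge maps by independent products of components. Countability does exclude convergence in total variation from a point. Slow modes, however, belong to $L^2$, where countability decides nothing. We therefore ask: \emph{does the Koopman operator of the GMMOT coupling have a spectral gap, and how large is it?}

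\textbf{Contributions.} First, we prove that the gap is positive for almost every pair of mixtures and every plan with positive entries, under the conditions on dimension and size stated above. Second, we obtain its small-variance asymptotics, including the prefactor (Theorem~\ref{thm:main}). Third, we show that neither genericity nor regularization can be dropped (Proposition~\ref{prop:zero}). In particular, the gap vanishes for the isotropic components used in most experiments of \cite{dodyn}. We deduce a domain invariance bound for the slow modes of the GMMOT walk.

\textbf{Notation.} We write $|z|$ for the Euclidean norm, $B_r$ for the centered open ball of radius $r$ in $\R^d$, and $|B_r|$ for its volume. The unit sphere is $\Sph$, and $\langle\psi\rangle$ is the uniform average of $\psi$ on it. The letter $C$ denotes constants that may change from line to line.

\section{Related Work}
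\textbf{Gaussian Mixture Transport.} Transport between mixture components goes back to \cite{chen,delon}, and was applied to domain adaptation in \cite{montesuma}. The countability obstruction of \cite{dodyn} has a counterpart in sampling: the Warp-U sampler \cite{warpu} adds Metropolis steps because affine jumps between components need not be irreducible. Monge maps between Gaussians, composed around a loop, give a rotation. This is the holonomy of the Bures geometry \cite{uhlmann}, and Abdelgalil and Georgiou \cite{holonomy} show that every rotation arises when the loop may be chosen freely. Our loops are confined to a fixed finite set of Gaussians.

\textbf{Spectral Gaps of Group Actions.} That finitely many affine maps can expand is the discovery of Margulis \cite{margulis}. Bekka and Guivarc'h \cite{bekka} characterize this property on tori and nilmanifolds. We use a classical idea from that subject: almost invariant functions produce an invariant measure on the directions of frequency space. Local spectral gaps are proved in \cite{bisg} for dense subgroups of simple Lie groups with algebraic entries, and in \cite{bi} for Euclidean isometries whose rotation parts have a gap. The equidistribution of the mass of almost invariant functions, which we also use, appears in \cite[Lemma 4.1]{bi}. Closest to our high-frequency argument are the works of DeWitt and Dolgopyat \cite{dd} and DeWitt, Dolgopyat and Zhang \cite{ddz}. They obtain gaps for independent random volume-preserving maps of a closed manifold from the action on cotangent vectors. Our walk lives on a noncompact space, does not preserve volume, and chooses its maps with position-dependent probabilities that are not bounded below. We assume neither algebraicity nor a gap for the rotations. For $d=2$ the rotations have no gap.

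\textbf{Metastability.} The low-temperature gap of a finite reversible chain is governed by energy barriers \cite{holley}, with a prefactor given by a capacity \cite{begk}. Our formula is of this Eyring--Kramers type, but it describes the edge of the essential spectrum, and its capacity is that of an infinite network. We know of no earlier result on the gap of the GMMOT walk.

\section{Background}
\subsection{Gaussian Mixture Optimal Transport}
Let $V=V_S\sqcup V_T$ index the $K_S$ source and $K_T$ target components $P_v=\mathcal N(m_v,\sigma^2\Sigma_v)$, where $\Sigma_v$ is positive definite and $\sigma>0$. We identify distributions with their densities. Put
\[
S_v=\Sigma_v^{1/2},\qquad \phi_v(z)=m_v+S_vz,\qquad r_v(x)=|\phi_v^{-1}(x)|.
\]
For $u,v$ in opposite domains, the Monge map from $P_u$ to $P_v$ is affine, with linear part $S_u^{-1}(S_u\Sigma_vS_u)^{1/2}S_u^{-1}$. Equivalently,
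\begin{equation}\label{eq:monge}
T_{uv}=\phi_v\circ R_{uv}\circ\phi_u^{-1},
\end{equation}
where $R_{uv}\in\SO(d)$ is the orthogonal factor in the polar decomposition of $S_vS_u$. These maps do not depend on $\sigma$, and $R_{vu}=R_{uv}^{-1}$.

A \emph{plan} $\pi$ is a probability distribution on $V_S\times V_T$ whose marginals, assumed positive, are the mixture weights. Its GMMOT coupling is $\sum\pi_{uv}(\mathrm{id},T_{uv})_\#P_u$. We call $\pi$ \emph{positive} if $\pi_{\min}=\min\pi_{uv}>0$. Every entropic plan is positive.

\subsection{Koopman Operator and Spectral Gap}
We symmetrize the coupling as in \cite{dodyn}. Set $q_{uv}=q_{vu}=\pi_{uv}/2$ for $(u,v)\in V_S\times V_T$, and $q_{uv}=0$ within a domain. Set $w_u=\sum_vq_{uv}$ and $\nu=\sum_vw_vP_v$, so that $\nu$ is the average of the two mixtures.

\begin{definition}[GMMOT walk]
The Koopman operator of the GMMOT walk is
\[
(\K f)(x)=\frac1{\nu(x)}\sum_{u,v}q_{uv}P_u(x)f(T_{uv}x).
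\]
It is self-adjoint on $L^2(\nu)$. Its Dirichlet form and its gap are
\[
\E(f)=\langle f,(I-\K)f\rangle_\nu=\frac12\sum_{u,v}q_{uv}\int|f\circ T_{uv}-f|^2\,dP_u,
\qquad \gap(\K)=\inf_{\Var_\nu f>0}\frac{\E(f)}{\Var_\nu f}.
\]
\end{definition}

One can also keep the domain label, as in \cite[Appendix A.4]{dodyn}. The state space of this \emph{alternating walk} consists of two copies of $\R^d$. The map $\phi_v$ takes values in the copy of its own domain, and we set $P_v=0$ and $r_v=\infty$ on the other copy. The gap is then one minus the maximal correlation $\sup_{f,g}\operatorname{Corr}(f(X),g(Y))$ of the coupling. With these conventions, all statements and proofs below apply to both walks.

\section{Mixing of the GMMOT Walk}
\subsection{Holonomy and the Escape Network}
A \emph{path} $\mathbf p=(v_0,\dots,v_n)$ alternates between $V_S$ and $V_T$, and carries the rotation $R_{\mathbf p}=R_{v_{n-1}v_n}\cdots R_{v_0v_1}$. The closed paths at $v$ give a countable group $H_v\subset\SO(d)$, the \emph{holonomy group}. These groups are conjugate to one another. Define
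\[
\Delta=\min_{u\ne v}r_v(m_u).
\]
\begin{itemize}
\item[$\mathbf{(A_1)}$] $d\ge2$ and the holonomy groups are dense in $\SO(d)$.
\item[$\mathbf{(A_2)}$] Exactly one ordered pair $(a,b)$ with $a\ne b$ has $r_b(m_a)=\Delta$, and $\Sigma_a,\Sigma_b$ are not proportional.
\end{itemize}
Uniqueness of the pair implies $\Delta>0$. Let $z_0=\phi_b^{-1}(m_a)$, so that $|z_0|=\Delta$.

\begin{definition}[Escape network]
The vertices of $\G$ are the pairs $y=(v,R_{\mathbf p}z_0)$, where $\mathbf p$ is a path from $b$ to $v$. The root is $o=(b,z_0)$. For $u,v$ in opposite domains, an edge of conductance $q_{uv}$ joins $(u,z)$ to $(v,R_{uv}z)$. The position of $y=(v,z)$ is $x_y=\phi_v(z)$. A vertex $y\neq o$ is \emph{absorbing} if $r_u(x_y)<\Delta$ for some $u$.

We denote by $p_{\mathrm{esc}}$ the probability that the walk on $\G$ with transition probabilities $q_{uv}/w_u$, started at $o$, hits an absorbing vertex before returning to $o$.
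\end{definition}

In words, we regard $m_a$ as a sample of component $b$ and carry it along Monge maps until some other component is strictly closer to it. The number $p_{\mathrm{esc}}$ does not depend on $\sigma$. The last assumption excludes coincidences in this network.
\begin{itemize}
\item[$\mathbf{(A_3)}$] Only the identity of $H_b$ fixes $z_0$, and $r_u(x_y)\ne\Delta$ for every vertex $y=(v,z)$ and every $u\ne v$.
\end{itemize}

\begin{result}
\begin{lemma}[Genericity]\label{lem:generic}
Let $d\ge2$ and $K_S,K_T\ge2$. If $d\ge3$, let also $\max(K_S,K_T)\ge3$. Then $\mathbf{(A_1)}$--$\mathbf{(A_3)}$ hold for Lebesgue-almost every $(m_v,\Sigma_v)_{v\in V}$ (proof in Appendix~\ref{app:generic}).
\end{lemma}
\end{result}

\subsection{The Spectral Gap and Its Asymptotics}
\begin{result}
\begin{theorem}[Sharp mixing rate]\label{thm:main}
Assume $\mathbf{(A_1)}$ and $\mathbf{(A_2)}$, and let $\pi$ be a positive plan.
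\begin{enumerate}
\item[(i)] The gap is positive for every $\sigma>0$. More precisely, for each $\sigma_0>0$ there is $c>0$, depending only on $\sigma_0$ and $(m_v,\Sigma_v)_v$, such that for all $\sigma\le\sigma_0$,
\[
c\,\pi_{\min}\,e^{-\Delta^2/2\sigma^2}\ \le\ \gap(\K)\ \le\ \sum_{u\ne v}w_v\frac{P_v(m_u)}{P_u(m_u)} .
\]
\item[(ii)] If $\mathbf{(A_3)}$ also holds, then $p_{\mathrm{esc}}>0$ and, as $\sigma\to0$,
\begin{equation}\label{eq:EK}
\gap(\K)=(1+o(1))\;w_b\,p_{\mathrm{esc}}\,\sqrt{\frac{\det\Sigma_a}{\det\Sigma_b}}\;e^{-\Delta^2/2\sigma^2}.
\end{equation}
The bottom of the essential spectrum of $I-\K$ has the same asymptotics.
\end{enumerate}
\end{theorem}
\end{result}

Formula \eqref{eq:EK} has a simple reading. By \eqref{eq:monge}, the walk conserves its Mahalanobis radius until a point delivered by one component is attributed to another. This is least likely at radius zero, where the walk hops between the means. There, the dominant error is to attribute $m_a$ to $b$, which happens at rate $w_bP_b(m_a)/P_a(m_a)$. A fraction $p_{\mathrm{esc}}$ of these errors leads away from the means before being undone.

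The main difficulty is to exclude slower functions, which might oscillate rapidly or live far in the tails. Holonomy forces the limiting oscillations of almost invariant functions to be invariant under the rotations of two different ellipsoids. Where the ellipsoids overlap, these rotations generate all volume-preserving affine motions, and no distribution of frequency directions is invariant under those. This gives a Poincar\'e inequality that uses only radii up to $\Delta$ (Appendix~\ref{app:poincare}). A descent towards smaller radii controls the tails uniformly in $\sigma$ (Appendix~\ref{app:descent}). The two parts of the theorem are proved in Appendices~\ref{app:i} and~\ref{app:ii}.

An entropic plan depends on $\sigma$ through the cost. At fixed regularization it converges to a positive plan as $\sigma\to0$. Replacing it by its limit changes $\E$ and $\nu$ by uniform factors $1+o(1)$, so \eqref{eq:EK} holds with the limiting plan.

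\subsection{Mixtures Without a Gap}
\begin{result}
\begin{proposition}[Two obstructions]\label{prop:zero}
Let $\sigma>0$ and the means be arbitrary.
\begin{enumerate}
\item[(i)] If the $\Sigma_v$ have a common eigenvector, then $\gap(\K)=0$ for every plan. This covers $d=1$ and all diagonal covariances.
\item[(ii)] For $d\ge2$ and any $K_S,K_T$, there is a nonempty open set of covariances on which $\gap(\K)=0$ for every plan supported on a forest.
\end{enumerate}
\end{proposition}
\end{result}
Vertices of the transport polytope are supported on forests, so (ii) applies to the unregularized plan of \cite{delon} whenever it is unique. For almost every mixture in this open set, with sizes as in Lemma~\ref{lem:generic}, any amount of entropic regularization opens a gap. Part (i) is an instance of the usual obstruction from amenability. The proofs are in Appendix~\ref{app:zero}.

\section{Consequences for Domain Adaptation}
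\begin{result}
\begin{corollary}[Equidistribution and domain invariance]\label{cor}
Let $\pi$ be positive and $\sigma\le\sigma_0$.
\begin{enumerate}
\item[(i)] Under $\mathbf{(A_1)}$ and $\mathbf{(A_2)}$, for almost every starting point, the finitely supported laws of the lazy walk $(I+\K)/2$ converge weakly to $\nu$.
\item[(ii)] Suppose that the source and target components of a class $l$, taken by themselves, satisfy $\mathbf{(A_1)}$ and $\mathbf{(A_2)}$ with distance $\Delta_l$. Let $\nu_l$ be their normalized contribution to $\nu$, and $\pi^l_{\min}$ the smallest entry of $\pi$ between them. Then every $f$ in the spectral subspace of $\K$ for $[\lambda,1]$ satisfies
\[
\Var_{\nu_l}f\le\frac{C\,e^{\Delta_l^2/2\sigma^2}}{\pi^l_{\min}}\,(1-\lambda)\,\|f\|^2_{L^2(\nu)},
\]
where $C$ depends only on $\sigma_0$ and the $(m_v,\Sigma_v)$ of the class.
\end{enumerate}
\end{corollary}
\end{result}
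The proof is in Appendix~\ref{app:cor}. Part (ii) is the counterpart of \cite[Proposition 2]{dodyn} for the coupling that was set aside there.

\textbf{Comparison with the product lifting.} The Dirichlet form of the product lifting of \cite{dodyn} is
\[
\sum_vw_v\Var_{P_v}f+\frac12\sum_{u,v}q_{uv}\Bigl(\int f\,dP_u-\int f\,dP_v\Bigr)^2 .
\]
By the law of total variance, its gap is at least the smaller of $1$ and the gap of the finite chain $q_{uv}/w_u$, whatever the value of $\sigma$. The GMMOT walk instead has essential spectrum within $O(e^{-\Delta^2/2\sigma^2})$ of $1$. Class modes can be isolated at the top of its spectrum only if they are slower than this. Thus Theorem~\ref{thm:main} also quantifies what the product lifting gains.

\section{Conclusion}
The entropic GMMOT walk generically mixes in $L^2$, although each starting point has a countable orbit, and \eqref{eq:EK} gives its rate. The prefactor is explicit, but the constant $c$ in Theorem~\ref{thm:main}(i) and the $o(1)$ term come from compactness and are not effective. We have not settled the case $K_S=K_T=2$ with $d\ge3$, where the holonomy is abelian, nor unregularized plans outside the cases of Proposition~\ref{prop:zero}.

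\appendix
\section{Proofs of the Results}

\subsection{Proof of Lemma~\ref{lem:generic}}\label{app:generic}
\textbf{Assumption $\mathbf{(A_1)}$.} For $d\ge3$, Haar-almost every pair in $\SO(d)$ generates a dense subgroup \cite{auerbach,field}. For $d=2$, almost every single rotation does.

By symmetry assume $K_T\ge K_S$. Take source labels $1,2$, and put $Y_j=R_{j2}R_{1j}$ for $j\in V_T$, so that $Y_j^{-1}Y_k\in H_1$. Choose $S_1=I$ and $S_2=\operatorname{diag}(s_1,\dots,s_d)$ with distinct entries. Then $Y_j$ is the polar factor of $S_2S_j$. For $S_j=I+tE$ with $E$ symmetric, write $Y_j=I+t\Omega+O(t^2)$. Differentiating the polar decomposition and taking skew parts gives $S_2E-ES_2=\Omega S_2+S_2\Omega$, that is,
\[
\Omega_{ik}=\frac{s_i-s_k}{s_i+s_k}E_{ik}.
\]
Every skew matrix $\Omega$ arises in this way. Hence, for three distinct target labels $j,k,k'$, the map from covariances to $(Y_j^{-1}Y_k,Y_j^{-1}Y_{k'})\in\SO(d)^2$ is a submersion at one point. It is real-analytic on a connected domain, so it is a submersion outside a null set, and preimages of null sets are null. This proves the claim for $d\geq3$. For $d=2$, use $Y_j^{-1}Y_k$ alone.

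\textbf{Assumption $\mathbf{(A_2)}$.} Almost surely no two covariances are proportional. The finite quantities $r_v(m_u)^2$, $u\ne v$, are then distinct polynomials in the means, so they almost surely take distinct values.

\textbf{Assumption $\mathbf{(A_3)}$.} Fix a candidate pair $(a,b)$ and put $G=S_b^{-1}S_a$. The group $H_b$ is countable and does not depend on the means. So $z_0=S_b^{-1}(m_a-m_b)$ almost surely avoids the fixed spaces of its nontrivial elements.

Next fix a path $\mathbf p$ from $b$ to $v$, and $u\neq v$. A tie is a zero of the following polynomial in the means:
\[
|S_u^{-1}(m_v-m_u+S_vR_{\mathbf p}z_0)|^2-|z_0|^2 .
\]
As there are countably many paths, it suffices to show that this polynomial is nonzero for almost all covariances. If $\{u,v\}\ne\{a,b\}$, evaluate it where $m_a=m_b$ and $m_u\ne m_v$. If $(u,v)=(a,b)$, it vanishes identically only if $G^{-1}(R_{\mathbf p}-I)$ is orthogonal. If $(u,v)=(b,a)$, it does so only if $I+GR_{\mathbf p}$ is orthogonal. Replacing $\Sigma_a$ by $t^2\Sigma_a$ preserves $R_{\mathbf p}$ and multiplies $G$ by $t$. Each of the two conditions then holds for at most one $t>0$, and Fubini's theorem concludes. \qed

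\subsection{Radial Measures and Descent}\label{app:descent}
In Appendices~\ref{app:descent}--\ref{app:ii} we assume $\mathbf{(A_1)}$ and $\mathbf{(A_2)}$ and fix a positive plan. For a real, locally square integrable $f$, put $F(v,z)=f(\phi_v(z))$. Define two measures on $[0,\infty)$, neither depending on $\sigma$:
\begin{align*}
M_f(I)&=\sum_vw_v\int_{|z|\in I}F(v,z)^2\,dz,\\
D_f(I)&=\frac12\sum_{u,v}q_{uv}\int_{|z|\in I}\bigl(F(u,z)-F(v,R_{uv}z)\bigr)^2\,dz .
\end{align*}
Put $W(r)=e^{(\Delta^2-r^2)/2\sigma^2}$, $\mathcal D(f)=\int W\,dD_f$ and $\mathcal M(f)=\int e^{-r^2/2\sigma^2}dM_f$. By \eqref{eq:monge},
\begin{equation}\label{eq:rayleigh}
\Lambda_\sigma:=e^{\Delta^2/2\sigma^2}\gap(\K)=\inf_f\frac{\mathcal D(f)}{\min_{c\in\R}\mathcal M(f-c)} .
\end{equation}
For a path $\mathbf p$ from $u$ to $v$ and any Borel function $\omega\ge0$, the triangle inequality gives
\begin{equation}\label{eq:path}
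\int\omega(|z|)\bigl(F(u,z)-F(v,R_{\mathbf p}z)\bigr)^2dz\le C_{\mathbf p}\int\omega\,dD_f .
\end{equation}

\textbf{The descent cone.} Let $G=S_b^{-1}S_a$ and $g(z)=\phi_b^{-1}\phi_a(z)=z_0+Gz$, so that
\begin{equation}\label{eq:switch}
F(a,z)=F(b,g(z)).
\end{equation}
By $\mathbf{(A_2)}$, $\tau=\Delta/r_a(m_b)$ lies in $(0,1)$. The unit vector $\theta_0=\phi_a^{-1}(m_b)/r_a(m_b)$ satisfies $|g(r\theta_0)|=|\Delta-\tau r|$. Put $\eta=\frac12\min(\tau,1-\tau)$ and
\[
\mathcal C=\{r\theta:\ r>0,\ \theta\in\Sph,\ |G(\theta-\theta_0)|<\eta\}.
\]
Since $\tau-\eta\ge\eta$ and $\tau+\eta\le1-\eta$, we have
\begin{equation}\label{eq:cone}
\Delta-(1-\eta)|z|\ \le\ |g(z)|\ \le\ \max(\Delta,|z|)-\eta|z|\qquad(z\in\mathcal C).
\end{equation}
By $\mathbf{(A_1)}$, every $(v,\theta)\in V\times\Sph$ has a path $\mathbf p$ from $v$ to $a$ with $R_{\mathbf p}\theta\in\mathcal C$. The cone is open, so by compactness finitely many paths suffice. Applying \eqref{eq:path} to them gives, with $C$ independent of $f$ and $\omega$,
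\begin{equation}\label{eq:transfer}
\int\omega\,dM_f\le C\int\omega\,dD_f+C\int_{\mathcal C}\omega(|z|)F(a,z)^2\,dz .
\end{equation}

\begin{result}
\begin{lemma}[Descent]\label{lem:descent}
Let $I_0=[\eta\Delta,(1-\eta/2)\Delta]$ and $\overline W=\min(W,1)$. There is $C$ such that, for all $f$ and all $\sigma\le\sigma_0$,
\begin{align}
M_f([0,\Delta])&\le C\,D_f([0,\Delta])+C\,M_f(I_0),\label{eq:inner}\\
\int\overline W\,dM_f&\le C\,\mathcal D(f)+C\,M_f([0,\Delta]).\label{eq:outer}
\end{align}
\end{lemma}
\end{result}
\begin{proof}
By \eqref{eq:cone}, the map $g$ on $\mathcal C$ sends radii in $[0,\Delta/2]$ into $[\Delta/2,\Delta]$, and radii in $[\Delta/2,\Delta]$ into $I_0$. Apply \eqref{eq:transfer} to the indicators of these two intervals, use \eqref{eq:switch}, and change variables. This proves \eqref{eq:inner}.

Put $\beta=1-\eta$, $J_0=[0,\Delta]$ and $J_k=(\Delta\beta^{1-k},\Delta\beta^{-k}]$ for $k\ge1$. Let $z\in\mathcal C$ with $|z|\in J_k$, $k\ge1$. Then $|g(z)|\le\beta|z|$, so $|g(z)|\in J_0\cup\dots\cup J_{k-1}$. Moreover $\overline W(|z|)\le\epsilon_k\overline W(|g(z)|)$, where
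\[
\epsilon_1=1,\qquad \epsilon_k=\exp\bigl(-(1-\beta^2)\Delta^2\beta^{2-2k}/2\sigma_0^2\bigr)\quad(k\ge2).
\]
Let $s_k=\int_{J_0\cup\dots\cup J_k}\overline W\,dM_f$. Applying \eqref{eq:transfer} and \eqref{eq:switch} with $\omega=\overline W\mathbf 1_{J_k}$ gives
\[
s_k\le(1+C\epsilon_k)s_{k-1}+C\int_{J_k}W\,dD_f .
\]
Since $\prod_k(1+C\epsilon_k)<\infty$, iteration proves \eqref{eq:outer}.
\end{proof}

\subsection{A Poincar\'e Inequality up to Radius $\Delta$}\label{app:poincare}
The group $\phi_v\SO(d)\phi_v^{-1}$ is generated by the flows of the vector fields
\[
\mathfrak g_v=\{x\mapsto\Sigma_vA(x-m_v):\ A^\top=-A\}.
\]

\begin{result}
\begin{lemma}[Two ellipsoids]\label{lem:lie}
The Lie algebra $\mathfrak g$ generated by $\mathfrak g_a$ and $\mathfrak g_b$ consists of all fields $x\mapsto Lx+t$ with $\operatorname{tr}L=0$ and $t\in\R^d$.
\end{lemma}
\end{result}
\begin{proof}
After an affine change of coordinates, $\Sigma_a=I$ and $\Sigma_b$ is not scalar. The linear parts of $\mathfrak g$ form a subalgebra of $\mathfrak{sl}_d$. It contains $\mathfrak{so}_d$, hence also the symmetric part $\frac12(\Sigma_bA-A\Sigma_b)$ of $\Sigma_bA$, which is nonzero for some skew $A$. The traceless symmetric matrices form an irreducible real $\mathfrak{so}_d$-module, so this subalgebra is $\mathfrak{sl}_d$.

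The translations in $\mathfrak g$ form an $\mathfrak{sl}_d$-invariant subspace, which is therefore $\R^d$ or $0$. In the second case $\mathfrak g$ is the graph of a cocycle $\mathfrak{sl}_d\to\R^d$. By Whitehead's first lemma the cocycle is a coboundary, so the fields of $\mathfrak g$ have a common zero. But the only common zero of $\mathfrak g_v$ is $m_v$, and $m_a\ne m_b$.
\end{proof}

We use the existence theorem for microlocal defect measures \cite{tartar,gerard}, in the following form. If $\zeta_n\to0$ weakly in $L^2(\R^d)$, then there are a subsequence and a nonnegative Radon measure $\mu$ on $\R^d\times\Sph$ such that
\begin{equation}\label{eq:H}
\int|\widehat{\chi\zeta_n}(\xi)|^2\psi(\xi)\,d\xi\longrightarrow\int|\chi(x)|^2\psi(\xi)\,d\mu(x,\xi)
\end{equation}
for all $\chi\in C_c(\R^d)$ and $\psi\in C(\Sph)$. Here $\psi$ is extended homogeneously of degree zero, and the Fourier transform is unitary.

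\begin{result}
\begin{lemma}[Compactness]\label{lem:compact}
Suppose that $M_{f_n}([0,\Delta])$ is bounded and that $D_{f_n}([0,s])\to0$ for every $s<\Delta$. Then there are a subsequence and a constant $c$ such that $M_{f_n-c}(I)\to0$ for every compact $I\subset(0,\Delta)$.
\end{lemma}
\end{result}
\begin{proof}
Let $\Omega_v=\{r_v<\Delta\}$, $\Omega=\Omega_a\cup\Omega_b$ and $O=\Omega_a\cap\Omega_b$. The set $O$ is open and convex. By \eqref{eq:cone}, for compact $I\subset(0,\Delta)$ the set $\phi_a(\mathcal C\cap\{|z|\in I\})$ is relatively compact in $O$. In view of \eqref{eq:transfer}, it suffices to show that a subsequence of $f_n$ converges to a constant in $L^2_{\rm loc}(O)$.

\textbf{The weak limit.} Pass to a subsequence with $f_n\to f_\infty$ weakly in $L^2(\Omega)$. Let $v\in\{a,b\}$ and $A\in\phi_vH_v\phi_v^{-1}$. By \eqref{eq:path},
\begin{equation}\label{eq:almost}
f_n\circ A-f_n\to0\quad\text{in }L^2_{\rm loc}(\Omega_v).
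\end{equation}
Hence $f_\infty\circ A=f_\infty$ on $\Omega_v$. By density this holds for all $A\in\phi_v\SO(d)\phi_v^{-1}$. So the fields of $\mathfrak g_a\cup\mathfrak g_b$ annihilate the distribution $f_\infty$ on $O$. Their brackets do too. By Lemma~\ref{lem:lie}, $\nabla f_\infty=0$ on $O$, so $f_\infty$ equals a constant $c$ there.

\textbf{Invariance of the defect measure.} Let $\mu$ be a defect measure of $\zeta_n=(f_n-f_\infty)\mathbf 1_\Omega$. Take $A$ as in \eqref{eq:almost}, with linear part $L$, so that $\det L=1$. For $\chi\in C_c(\Omega_v)$, the difference $(\chi\circ A)\zeta_n-(\chi\zeta_n)\circ A$ tends to $0$ in $L^2$. The Fourier transform of $(\chi\zeta_n)\circ A$ has modulus $|\widehat{\chi\zeta_n}(L^{-\top}\xi)|$. Thus \eqref{eq:H} gives
\[
\int|\chi(Ax)|^2\psi(L^{-\top}\xi)\,d\mu=\int|\chi(x)|^2\psi(\xi)\,d\mu .
\]
So the restriction of $\mu$ to $\Omega_v\times\Sph$ is invariant under the lifted action
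\[
(x,\xi)\mapsto\bigl(Ax,\ L^{-\top}\xi/|L^{-\top}\xi|\bigr).
\]
By density this again extends to $\phi_v\SO(d)\phi_v^{-1}$. Write $\widetilde X$ for the lift of an affine field $X$ under this action. Differentiating gives
\begin{equation}\label{eq:annihilate}
\int\widetilde X\varphi\,d\mu=0\qquad\text{for all }\varphi\in C_c^\infty(O\times\Sph),
\end{equation}
for $X\in\mathfrak g_a\cup\mathfrak g_b$. Lifting preserves brackets, so \eqref{eq:annihilate} holds for all $X\in\mathfrak g$.

\textbf{The defect measure vanishes.} Applied to translations, \eqref{eq:annihilate} shows that $\mu=dx\otimes\kappa$ on $O\times\Sph$, for a finite measure $\kappa$. Now take $X(x)=Lx$ with $\operatorname{tr}L=0$, and $\varphi(x,\xi)=\chi(x)\psi(\xi)$. Since $\int X\chi\,dx=0$, equation \eqref{eq:annihilate} says that $\kappa$ is invariant under the flow induced on $\Sph$. Hence $\kappa$ is $\mathrm{SL}_d(\R)$-invariant. Rotation invariance makes it a multiple of the uniform measure. The matrices $\operatorname{diag}(t^{d-1},t^{-1},\dots,t^{-1})$ push the uniform measure towards two poles as $t\to\infty$, so $\kappa=0$. Finally, \eqref{eq:H} with $\psi=1$ gives $\zeta_n\to0$ in $L^2_{\rm loc}(O)$.
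\end{proof}

\begin{result}
\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
There is $C$ such that $\min_cM_{f-c}([0,\Delta])\le C\,D_f([0,\Delta])$ for all $f$.
\end{lemma}
\end{result}
\begin{proof}
Otherwise there are $f_n$ with $M_{f_n}([0,\Delta])=\min_cM_{f_n-c}([0,\Delta])=1$ and $D_{f_n}([0,\Delta])\to0$. Lemma~\ref{lem:compact} gives a subsequence and a constant $c$ with $M_{f_n-c}(I_0)\to0$. Then \eqref{eq:inner} gives $M_{f_n-c}([0,\Delta])\to0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:i}
\textbf{Lower bound.} Since $e^{-r^2/2\sigma^2}\le\overline W(r)$, inequality \eqref{eq:outer} and Lemma~\ref{lem:poincare} give $\min_c\mathcal M(f-c)\le C\mathcal D(f)$ for $\sigma\le\sigma_0$. Thus $\Lambda_\sigma\ge1/C$.

To track the dependence on the plan, apply this to the uniform plan $\bar\pi$. Any plan satisfies $\E_\pi\ge\pi_{\min}K_SK_T\,\E_{\bar\pi}$ and $\nu_\pi\le K_SK_T\,\nu_{\bar\pi}$. Its gap is therefore at least $\pi_{\min}$ times that of $\bar\pi$.

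\textbf{Upper bound.} Let $f$ be the indicator of $\bigcup_u\{r_u<\delta\}$. Then $F(v,z)=1$ for all $v$ when $|z|<\delta$, so these radii carry no energy. At the other radii use $(s-t)^2\le s+t$ for $s,t\in\{0,1\}$. This gives
\[
\E(f)\le\sum_{u\ne v}w_vP_v(r_u<\delta).
\]
The number $P_u(r_u<\delta)$ does not depend on $u$, and is at most $\int f\,d\nu$. Also $\int f\,d\nu\to0$ as $\delta\to0$. Dividing by $\Var_\nu f$ and letting $\delta\to0$ proves the bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:ii}
\subsubsection{The capacity of the escape network}
For a function $h$ on $\G$, let $Q(h)$ be the sum over edges $\{y,y'\}$ of the conductance times $(h(y)-h(y'))^2$. Call $h$ \emph{admissible} if $h(o)=1$ and $h$ vanishes at absorbing vertices. Let $\capa$ be the infimum of $Q$ over admissible functions.

By \eqref{eq:cone}, a vertex $(a,z)$ with $z\in\mathcal C$ is absorbing. The finite family of paths behind \eqref{eq:transfer} therefore puts every vertex within a bounded graph distance of an absorbing one. Degrees are bounded, so
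\[
\|h\|_{\ell^2}^2\le C\,Q(h)\qquad\text{for admissible }h.
\]
Thus $\capa>0$, and the infimum is attained in $\ell^2$. As $Q$ is continuous on $\ell^2$, it is also approached by finitely supported functions.

The minimizer is bounded, and harmonic away from $o$ and the absorbing set. The walk on $\G$ hits the absorbing set almost surely, so the minimizer is the probability of hitting $o$ first. Summation by parts gives the usual identity
\[
\capa=w_b\,p_{\rm esc}.
\]
By \eqref{eq:rayleigh}, it remains to prove that $\Lambda_\sigma\to\capa\cdot\det G$.

Let $\G_N$ be the ball of graph radius $N$ about $o$. Define $Q_N$ and $\capa_N$ using only the edges inside $\G_N$. Then $\capa_N\uparrow\capa$. Indeed, the sequence is nondecreasing and at most $\capa$. The minimizers can be taken with values in $[0,1]$, and any pointwise subsequential limit $h$ is admissible with $Q(h)\le\lim\capa_N$.

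By $\mathbf{(A_3)}$, all paths that represent a given vertex $y=(v,z)$ carry the same rotation $R_y$. It satisfies $R_yz_0=z$, and $R_{y'}=R_{vv'}R_y$ if $y'$ is the neighbor of $y$ with label $v'$. Put $U_\delta=g(B_\delta)$. This is a neighborhood of $z_0$ of volume $|B_\delta|\det G$.

\subsubsection{Upper bound}
Fix a finitely supported admissible $h$. Define $f_\delta$ to be $1$ on each $\phi_v(B_\delta)$, to be $h(y)$ on $\phi_v(R_yU_\delta)$ for each $y=(v,z)\in\operatorname{supp}h\setminus\{o\}$, and to be $0$ elsewhere.

Each such $y$ is not absorbing. By $\mathbf{(A_3)}$, it has $r_v(x_y)=\Delta$ and $r_u(x_y)>\Delta$ for all $u\ne v$. So the points $x_y$ are distinct from one another and from the means, and the sets above are disjoint for small $\delta$. Using $\mathbf{(A_2)}$ for the means, we obtain
\[
F(v,z)=\mathbf 1_{B_\delta}(z)+\sum_{y\text{ with label }v}h(y)\mathbf 1_{R_yU_\delta}(z)+F'(v,z).
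\]
The sum includes $y=o$, because $\phi_b(U_\delta)=\phi_a(B_\delta)$. The remainder $F'$ is bounded and supported on a set of volume $O(|B_\delta|)$ inside $\{|z|\ge\Delta_1\}$, where $\Delta_1>\Delta$ is independent of $\sigma$ and of small $\delta$.

The three terms live at disjoint radii, and the first has no energy. For fixed $\sigma$ and $\delta\to0$, it follows that
\[
\mathcal D(f_\delta)\le|B_\delta|\bigl(Q(h)\det G+C_hW(\Delta_1)+o(1)\bigr),\qquad
\min_c\mathcal M(f_\delta-c)\ge(1-o(1))|B_\delta| .
\]
The second estimate uses $\nu(\operatorname{supp}f_\delta)\to0$ and the Cauchy--Schwarz inequality. Hence $\Lambda_\sigma\le Q(h)\det G+C_hW(\Delta_1)$. Letting $\sigma\to0$ and then optimizing $h$ gives $\limsup\Lambda_\sigma\le\capa\cdot\det G$.

The functions $f_\delta/\|f_\delta\|_{L^2(\nu)}$ tend weakly to zero, so the same upper bound holds for the bottom of the essential spectrum of $I-\K$. That number is always at least $\gap(\K)$.

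\subsubsection{Lower bound}
Choose $\sigma_n\to0$ and $f_n$ with
\[
\min_c\mathcal M(f_n-c)=1,\qquad \mathcal D(f_n)\to\Lambda:=\liminf_{\sigma\to0}\Lambda_\sigma<\infty,
\]
where $\mathcal M,\mathcal D,W$ are taken at $\sigma_n$.

\textbf{Step 1: the mass lies near the means.} We have $W\ge1$ on $[0,\Delta]$, and $W\to\infty$ uniformly on $[0,s]$ for each $s<\Delta$. So $D_{f_n}([0,\Delta])$ is bounded and $D_{f_n}([0,s])\to0$. By Lemmas~\ref{lem:poincare} and~\ref{lem:compact}, we may subtract constants and pass to a subsequence so that
\begin{equation}\label{eq:ground}
\sup_nM_{f_n}([0,\Delta])<\infty,\qquad M_{f_n}(I)\to0\quad\text{for all compact }I\subset(0,\Delta).
\end{equation}
Fix $\delta\in(0,\Delta)$. For $r\ge\delta$ we have $e^{-r^2/2\sigma_n^2}\le e^{-\delta^2/2\sigma_n^2}\,\overline W(r)$. By \eqref{eq:outer}, these radii contribute $o(1)$ to $\mathcal M(f_n)$, which is at least $1$. Thus $M_{f_n}([0,\delta])\ge1-o(1)$. By \eqref{eq:path}, the bounded norms $\|F_n(v,\cdot)\|_{L^2(B_\delta)}$ for different $v$ differ by $o(1)$. Since $\sum_vw_v=1$,
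\begin{equation}\label{eq:mass}
\liminf_n\int_{B_\delta}F_n(a,z)^2\,dz\ge1 .
\end{equation}

\textbf{Step 2: the mass is spread evenly over directions.} For $\psi\in C(\Sph)$ and uniformly bounded Borel functions $\rho_n$, we claim that
\begin{equation}\label{eq:equi}
\int_{B_\delta}F_n(a,z)^2\rho_n(|z|)\bigl(\psi(z/|z|)-\langle\psi\rangle\bigr)\,dz\to0 .
\end{equation}
For $R\in H_a$, \eqref{eq:path} and \eqref{eq:ground} give $F_n(a,R\,\cdot)^2-F_n(a,\cdot)^2\to0$ in $L^1(B_\delta)$. Replacing $\psi$ by $\psi\circ R$ thus changes the integral by $o(1)$. By $\mathbf{(A_1)}$, finite convex combinations of the functions $\psi\circ R$ approximate $\langle\psi\rangle$ uniformly. This proves \eqref{eq:equi}.

Let $\ell(\theta)=-z_0^\top G\theta$, a nonzero linear form, and let $\ell_+$ be its positive part. Fix $t_0$ with $t_0\langle\ell_+\rangle\ge2$, and truncate the weight:
\[
\omega_n(z')=\min\bigl\{W(|z'|),\ 1+t_0\max\nolimits_\Sph\ell\bigr\}.
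\]
Put $\psi=\ell-\delta\|G\|^2/2$, and take $\delta$ so small that $t_0\langle\psi_+\rangle\ge1$. For $z=r\theta\in B_\delta$ and $t=r/\sigma_n^2$,
\[
W(|g(z)|)=\exp\bigl(t\,(\ell(\theta)-r|G\theta|^2/2)\bigr)\ge e^{t\psi(\theta)} .
\]
Therefore $\omega_n(g(z))\ge1+t\psi(\theta)$ if $t\le t_0$, and $\omega_n(g(z))\ge t_0\psi_+(\theta)$ if $t>t_0$. Both lower bounds have spherical average at least $1-t_0\delta\|G\|^2/2$. Apply \eqref{eq:equi} to $\psi$ and $\psi_+$, with the radial factors $t\mathbf 1_{t\le t_0}$ and $t_0\mathbf 1_{t>t_0}$. Together with \eqref{eq:mass}, this gives, for small $\delta$,
\begin{equation}\label{eq:weighted}
\liminf_n\int_{B_\delta}F_n(a,z)^2\,\omega_n(g(z))\,dz\ge1-t_0\delta\|G\|^2/2 .
\end{equation}

\textbf{Step 3: the mass pays the capacity.} Fix $N$. An absorbing vertex $y=(v,z)$ has $r_u(x_y)<\Delta$ for some $u$. Moreover $r_u(x_y)>0$: otherwise $r_v(m_u)=\Delta$, and $\mathbf{(A_2)}$ forces $y=o$. For small $\delta$, two properties therefore hold:
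\begin{itemize}
\item the sets $\{v\}\times R_yU_\delta$, for $y=(v,z)\in\G_N$, are disjoint;
\item for each absorbing $y\in\G_N$, the set $\phi_v(R_yU_\delta)$ is relatively compact in some $\{0<r_u<\Delta\}$.
\end{itemize}
For $z'\in U_\delta$, define a function on $\G_N$ by $h_{n,z'}(y)=F_n(v,R_yz')$. The first property gives
\[
\int_{U_\delta}\omega_n(z')\,Q_N(h_{n,z'})\,dz'\le\mathcal D(f_n).
\]
Let $h^0_{n,z'}$ be $h_{n,z'}$ with its values at absorbing vertices replaced by $0$. The second property, \eqref{eq:ground} and the uniform bound on $\omega_n$ give
\[
\int_{U_\delta}\omega_n(z')\,Q_N(h_{n,z'}-h^0_{n,z'})\,dz'\to0.
\]
Also $Q_N(h^0_{n,z'})\ge\capa_N\cdot F_n(b,z')^2$ by the definition of $\capa_N$. The triangle inequality for the seminorm $(\int\omega_nQ_N)^{1/2}$ now yields
\[
\Lambda\ \ge\ \capa_N\cdot\liminf_n\int_{U_\delta}\omega_n(z')F_n(b,z')^2\,dz'
\ \ge\ \capa_N\cdot\det G\cdot\bigl(1-t_0\delta\|G\|^2/2\bigr).
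\]
The last step substitutes $z'=g(z)$ and uses \eqref{eq:switch} and \eqref{eq:weighted}. Let $\delta\to0$ and then $N\to\infty$. Since $\det G=\sqrt{\det\Sigma_a/\det\Sigma_b}$, this proves \eqref{eq:EK}. \qed

\subsection{Proof of Proposition~\ref{prop:zero}}\label{app:zero}
\textbf{Common eigenvector.} Let $e$ be the common eigenvector. The linear part of $T_{uv}$ is symmetric and has $e$ as an eigenvector. So $e^\top T_{uv}x=\lambda_{uv}e^\top x+c_{uv}$ with $\lambda_{uv}>0$.

The $\lambda_{uv}$ generate a finitely generated free abelian subgroup of $(0,\infty)$. Given $\epsilon>0$, a large box $\Xi$ in this group satisfies $\#(\lambda_{uv}\Xi\,\triangle\,\Xi)\le\epsilon\,\#\Xi$ for all $u,v$. By simultaneous Diophantine approximation, there are $t_k\to\infty$ with $\exp(\mathrm it_k\xi c_{uv})\to1$ for all $\xi\in\Xi$ and all $u,v$. Put
\[
f_k(x)=\sum_{\xi\in\Xi}\exp(\mathrm it_k\xi\,e^\top x).
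\]
Up to a uniform $o(1)$, the function $f_k\circ T_{uv}$ is the same sum taken over $\lambda_{uv}\Xi$. By the Riemann--Lebesgue lemma, exponentials with distinct $\xi$ are asymptotically orthonormal and centered under each $P_u$. Hence $\Var_\nu f_k\to\#\Xi$ and $\limsup_k\E(f_k)\le\epsilon\,\#\Xi/2$. Allowing complex functions does not change the gap, so the gap is zero.

\textbf{Forests.} For $u\ne v$ let $Z_{uv}=\{\theta\in\Sph:|S_u^{-1}S_v\theta|\le2\}$. Consider the covariances for which every $Z_{uv}$ has normalized measure less than $(\#V)^{-2}$. This set is open, since the measure of $Z_{uv}$ is upper semicontinuous in the covariances. To see that it is nonempty, take $S_v=e_ve_v^\top+\epsilon I$ with pairwise nonparallel unit vectors $e_v$. As $\epsilon\to0$,
\[
\epsilon S_u^{-1}S_v\theta\to(e_v^\top\theta)(I-e_ue_u^\top)e_v,
\]
which is nonzero for almost every $\theta$. So the measure of $Z_{uv}$ tends to $0$.

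Fix covariances in this open set and a plan supported on a forest. There are rotations $Y_v$ with $Y_v=R_{uv}Y_u$ along every edge of the forest. A union bound gives $\theta\in\Sph$ with $Y_v\theta\notin Z_{uv}$ for all $u\ne v$. Let $B=t\theta+B_1$, and let $f$ be the indicator of $\bigcup_v\phi_v(Y_vB)$.

On $\phi_v(Y_vB)$ we have $r_u\ge2t-C$ for all $u\ne v$. Thus $F(v,z)=\mathbf 1_{Y_vB}(z)$ for $|z|<2t-C$, and these radii carry no energy. Writing $\gamma=\mathcal N(0,\sigma^2I)$, we get
\[
\E(f)\le\gamma(|z|\ge2t-C),\qquad \int f\,d\nu\ge\gamma(B).
\]
As $t\to\infty$, the first bound is $o(\gamma(B))$, while $\int f\,d\nu\to0$. Hence $\E(f)/\Var_\nu f\to0$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
For (i), let $\mathcal L=(I+\K)/2$. Its spectrum on centered functions lies in $[0,1-\gap(\K)/2]$. For bounded continuous $\varphi$, the series $\sum_n\|\mathcal L^n\varphi-\int\varphi\,d\nu\|_{L^2(\nu)}^2$ therefore converges, and $\mathcal L^n\varphi\to\int\varphi\,d\nu$ almost everywhere. Apply this to a countable convergence-determining family of functions $\varphi$.

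For (ii), let $\bar\E_l$ and $\bar\nu_l$ be the Dirichlet form and invariant law of the uniform plan between the components of the class. Dropping all other terms of $\E$ gives $\E\ge\pi^l_{\min}\bar\E_l$. Also $\nu_l\le C\bar\nu_l$, with $C$ depending only on the number of these components. By Theorem~\ref{thm:main}(i),
\[
\Var_{\nu_l}f\le C\Var_{\bar\nu_l}f\le Ce^{\Delta_l^2/2\sigma^2}\,\bar\E_l(f)\le\frac{Ce^{\Delta_l^2/2\sigma^2}}{\pi^l_{\min}}\,\E(f).
\]
On the spectral subspace for $[\lambda,1]$ we have $\E(f)\le(1-\lambda)\|f\|^2_{L^2(\nu)}$. \qed

\end{document}
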